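\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\tab}{\hspace{.2in}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Revealing Randomness Recyclers:\\
Tight Bounds for Independent Sets and Colorings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The randomness recycler of Fill and Huber builds a perfect sample one vertex
at a time, and gives up part of the sample whenever a step is rejected.  Its
authors hoped that better rejection steps would extend it to the parameter
ranges known for Markov chains.  We determine how much can be gained by
\emph{revealing} rejection steps, which freeze some set of vertices and
condition on their colors.  Consider graphs with $n$ vertices and maximum
degree~$\Delta$.  For weighted independent sets with single-site updates, the
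threshold fugacity is $(2\ln 2+o(1))/\Delta$ as $\Delta\to\infty$, short of
the hoped-for $2/(\Delta-2)$.  For proper colorings with heat bath updates on
balls of radius $r\ge1$, accepted with a probability that depends on the
colors outside the ball, the threshold number of colors has order
$\Delta^{1+1/s}$, where $s=2\lceil r/2\rceil$.  On one side of each threshold
we give a recycler that takes $O(n)$ expected steps on every graph.  On the
other side we give graphs on which every such recycler takes exponentially
many steps, however it chooses the vertices to add and to freeze.
\end{abstract}

\section{Introduction}
\label{SEC:I}

The randomness recycler (RR) of Fill and Huber~\cite{FH} produces exact
samples without running a Markov chain to stationarity.  It keeps a set of
frozen vertices, together with a configuration that has exactly the right
conditional distribution on the other vertices.  Each step tries to free one
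frozen vertex.  If the attempt is rejected, the algorithm has learned
something about the configuration, and it freezes the vertices concerned.
The method is fast when rejections freeze vertices more slowly than
acceptances free them.

For independent sets with fugacity~$\lambda$, Fill and Huber obtained linear
expected time when $\lambda<4/(3\Delta-4)$.  They expressed the hope that
refining the rejection step would reach the Markov chain bound
$2/(\Delta-2)$.  For proper colorings they announced, without details, linear
time with $\Omega(\Delta^4)$ colors, and they hoped to close this gap as
well.  Feng, Guo, and Yin~\cite{FGY} later gave a sampler with the same
invariant that redraws a whole ball at each step.  On general graphs it is
proved to take linear time with $\Delta^2-\Delta+2$ colors.  It freezes the
entire boundary of the ball on rejection, and they too suggest that
rejections might be handled more economically.

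Here we find the limits of such improvements for the class of
\emph{revealing recyclers}, defined in Section~\ref{SEC:RR}.  On rejection,
such an algorithm freezes a set of vertices whose colors are treated as known
from then on.  The set may be chosen by any valid rule, with full knowledge
of the graph and unlimited computation.  This is the kind of rejection step
recommended in Section~3 of~\cite{FH}.  The class contains the independent
set algorithm of~\cite{FH}, with all its refinements, and the sampler
of~\cite{FGY}.

For independent sets with single-site updates, we show that the best fugacity
attainable in this class is asymptotic to $2\ln2/\Delta\approx1.386/\Delta$.
So the constant $4/3$ can be improved, but only by about four percent.  For
colorings with balls of radius~$r$, the number of colors needed has order
$\Delta^{3/2}$ when $r=1,2$, order $\Delta^{5/4}$ when $r=3,4$, and so on.
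In particular, no revealing recycler of bounded radius is efficient with
$O(\Delta)$ colors.

The lower bounds are the main contribution; we know of no earlier lower
bounds for RR.  Our algorithms are there to show that these bounds are tight,
and we do not claim that they outperform perfect samplers of other kinds.
Running time always means the number~$T$ of iterations of the main loop.

In Section~\ref{SEC:WIS} we give the algorithm for independent sets and state
the matching lower bound.  Section~\ref{SEC:RR} defines the general class and
reduces lower bounds on~$T$ to an inequality about a single step.
Section~\ref{SEC:Appl} applies this reduction to both models and gives the
algorithm for colorings.  Section~\ref{SEC:Conc} discusses what remains open.

\section{Weighted Independent Sets}
\label{SEC:WIS}

Let $G=(V,E)$ have $n$ vertices and maximum degree at most~$\Delta$.  We
identify an independent set with its indicator $x\in\{0,1\}^V$ and call its
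members \emph{occupied}.  The hard core distribution~$\pi$ gives $x$
probability proportional to $\lambda^{\sum_v x(v)}$.  Write
$p=\lambda/(1+\lambda)$.

In the following algorithm $U$ is the set of frozen vertices, and the other
vertices are called \emph{free}.  It is the algorithm of~\cite{FH}, except
that neighbors are searched in uniformly random order.

\begin{center}
\begin{tabular}{|l|}
\hline
{\bf Recycler with Random Search Order}\\
\\
{\bf Set} $U\leftarrow V$, $X\leftarrow 0$\\
{\bf While} $U\neq\emptyset$\\
\tab {\bf Choose} $v\in U$ without looking at $X$\\
\tab {\bf With probability} $1-p$, delete $v$ from $U$\\
\tab {\bf Otherwise} search the free neighbors of $v$ in uniformly random
  order\\
\tab\tab {\bf If} none is occupied, set $X(v)\leftarrow1$ and delete $v$
  from $U$\\
\tab\tab {\bf Else} stop the search at the first occupied neighbor $w$\\
\tab\tab\tab {\bf Let} $D$ be the searched vertices together with the free
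  neighbors of $w$\\
\tab\tab\tab {\bf Set} $X(w)\leftarrow0$, $U\leftarrow U\cup D$\\
\hline
\end{tabular}
\end{center}

Lemma~\ref{LEM:correct} below shows that, given the past frozen sets and
revealed colors, $X$ always has the hard core distribution on the free
vertices.  Hence the output has distribution~$\pi$ and is independent of~$T$.

\begin{thm}
\label{THM:up}
Let $\lambda\le\lambda_0:=2\ln2/(\Delta+1)$.  On every graph of maximum
degree at most~$\Delta$, the algorithm above satisfies
$ET\le 18n/(1-p/\lambda_0)$.
\end{thm}

We use a potential of the form introduced in~\cite{FH}.  There its change is
bounded for the worst configuration.  We gain by averaging over the
neighborhood of~$v$.

\begin{proof}
Put $\ell=\ln2$ and $\alpha=1+2\ell-1/\ell=0.9435\ldots$, and let
\[
\phi=|V\setminus U|-\frac{\alpha}{p}\sum_u X(u).
\]
Consider a step at~$v$, and let $m$ be the number of occupied neighbors
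of~$v$.  When $m\ge1$, let $D$ be the set that a search would produce.  The
expected change in~$\phi$ is
\begin{equation}
\label{eq:drift}
1-\alpha P(m=0)+\alpha P(m\ge1)-p\,E[1+|D|;\,m\ge1].
\end{equation}
Let $\Gamma$ be this expression with $p$ replaced by~$\lambda_0$.  We will
show that $\Gamma\ge0$, even conditionally on the values of~$X$ outside the
neighborhood of~$v$.

Given these values, let $H$ be the graph induced on those free neighbors
of~$v$ that can still be occupied.  Say that $H$ has $K$ vertices and $K'$
edges.  On~$H$ the configuration is hard core.  Let $z_m$ be the total weight
of the independent sets of size~$m$ in~$H$, and let $Z=\sum_m z_m$.

Since $v$ is frozen, $w$ and its free neighbors number at most~$\Delta$.
Each unoccupied free neighbor of~$v$ is searched with probability $1/(m+1)$.
When $m=1$, at most $\Delta-1-\deg_H(w)$ of these have not already been
counted as neighbors of~$w$.  As $\lambda\le\lambda_0$, for $m\ge1$ we get
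\[
\lambda_0E[1+|D|\mid X]\le 2\ell+\frac{2\ell}{m+1}
  -\one[m=1]\,\frac{\lambda(2+\deg_H(w))}{2}.
\]
Therefore
\[
Z\Gamma\ge 1-\alpha+\sum_{m\ge1}b_mz_m+\lambda^2(K+K'),
\qquad b_m:=2-\frac1\ell-\frac{2\ell}{m+1}.
\]
Note that $b_m>0$ for $m\ge2$.  Put $y=K\lambda\le2\ell$, so that $z_1=y$.
Among the $K^m$ ordered $m$-tuples of vertices of~$H$, at most
$\binom m2K^{m-2}(K+2K')$ contain an equal or adjacent pair.  So for $m\ge2$,
\[
z_m\ge\frac{y^m}{m!}-\lambda^2(K+K')\frac{y^{m-2}}{(m-2)!}.
\]
It follows that $Z\Gamma\ge g(y)+\lambda^2(K+K')(1-g''(y))$, where
\[
g(y):=1-\alpha+\sum_{m\ge1}b_m\frac{y^m}{m!}
=1-\alpha+\Bigl(2-\frac1\ell\Bigr)(e^y-1)-2\ell\,\frac{e^y-1-y}{y}.
\]
The series shows that $g''$ is positive and increasing on $[0,\infty)$.  The
closed form gives $g(\ell)=g'(\ell)=0$ and $g''(2\ell)=4-3/(2\ell^2)<1$.
Thus $g(y)\ge0$ and $g''(y)<1$, which proves $\Gamma\ge0$.

Now (\ref{eq:drift}) is at least
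$(p/\lambda_0)\Gamma+(1-p/\lambda_0)(1-\alpha)\ge(1-p/\lambda_0)/18$.  Since
$\phi$ starts at~$0$ and never exceeds~$n$, we have
$(1-p/\lambda_0)E\min(T,t)\le18n$ for every~$t$.  Let $t\to\infty$.
\end{proof}

No other way of choosing~$v$, and no other revealing rejection step, improves
the constant $2\ln2$.  In the next statement, radius~$0$ means that an
accepted step recolors only~$v$.  The proof is in Section~\ref{SEC:Appl}.

\begin{thm}
\label{THM:low}
Let $\lambda=\lambda(\Delta)$ satisfy $\lambda\Delta\to b$, where
$2\ln2<b<\infty$.  For each sufficiently large~$\Delta$ there is a $\gamma>0$
such that the following holds for all large even~$n$.  There is an $n$-vertex
graph of maximum degree at most~$\Delta$ on which every revealing recycler of
radius~$0$ for the hard core distribution satisfies
\[
P(T\le t)\le t\,e^{-\gamma n}\qquad\mbox{for all }t\ge0 .
\]
\end{thm}

\subsection{Other approaches}

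The chains of~\cite{LV,DG} mix rapidly for $\lambda<2/(\Delta-2)$.  By
Theorem~\ref{THM:low}, single-site revealing recyclers cannot cover this
range when $\Delta$ is large.  The obstruction comes from the method, since
the sampling problem is still easy there.  Liu, Wang, Yin, and
Zhou~\cite{LWYZ} have recently given an exact linear time sampler for
$\lambda\le(1-\delta)\lambda_c$, where $\delta>0$ is fixed and
$\lambda_c\sim e/\Delta$ is the uniqueness threshold of the $\Delta$-regular
tree.  The exponential lower bound of Mossel, Weitz, and Wormald~\cite{MWW}
for local Markov chains concerns $\lambda>\lambda_c$.

\section{Revealing Recyclers}
\label{SEC:RR}

Let $\pi$ be either the hard core distribution or the uniform distribution on
proper colorings with $k\ge\Delta+2$ colors.  After $t$ steps the algorithm
holds a frozen set~$U_t$ and a configuration~$X_t$ with $\pi(X_t)>0$.  Its
\emph{history} records all the frozen sets so far, the colors revealed on
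them, and any choices made without looking at the free colors.  The invariant
of~\cite{FH} requires that, given the history, $X_t$ have distribution~$\pi$
conditioned on the colors of~$U_t$.

Fix a radius~$r$.  For a frozen vertex~$v$, let the \emph{block} $B$ consist
of~$v$ and the free vertices within distance~$r$ of it, and put
\[
\rho(x)=1\big/\pi\bigl(X(v)=x(v)\bigm| X=x\mbox{ outside }B\bigr).
\]

\begin{center}
\begin{tabular}{|l|}
\hline
{\bf Revealing Recycler of Radius $r$ (Outline)}\\
\\
{\bf Set} $U\leftarrow V$, $X\leftarrow$ a fixed feasible configuration\\
{\bf While} $U\neq\emptyset$\\
\tab {\bf Choose}, using only the history, $v\in U$ and $\theta>0$ with
  $\theta\rho\le1$\\
\tab {\bf With probability} $\theta\rho(X)$, accept:\\
\tab\tab redraw $X$ on $B$ from $\pi$ given the other colors, and delete $v$
  from $U$\\
\tab {\bf Otherwise} reject:\\
\tab\tab choose a set $D$ of free vertices, reveal its colors, and add it to
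  $U$\\
\hline
\end{tabular}
\end{center}

A \emph{revealing recycler} is any algorithm of this form that maintains the
invariant.  The set~$D$ may be empty, may be random, and may depend on the
history and on all of~$X$.  For $r=0$ and the largest possible~$\theta$, the
acceptance rule is the heat bath rule of~\cite{FH}.  For $r\ge1$ it is the
Bayes filter of~\cite{FGY}.

For independent sets we take $r=0$ and, as in~\cite{FH}, keep all frozen
vertices unoccupied.  That is, $D$ must contain the free neighbors of each of
its occupied vertices, and its colors are reset to~$0$ after being revealed.
(Such neighbors are known to be unoccupied, and a step of radius~$0$ could not
make them random again unless they were frozen first.)  For colorings we take
$r\ge1$.  Radius~$0$ is unsuitable there, because the free neighbors of~$v$
would never regain the color at which $v$ was frozen.

\begin{lem}
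\label{LEM:correct}
Acceptance steps maintain the invariant.  Given the history, let $w_D(x)$ be
the probability of rejecting and choosing~$D$ when $X_t=x$.  The rejection
step maintains the invariant if and only if each $w_D(x)$ depends only on the
restriction $x|_D$.  Thus valid rejection steps correspond to representations
\begin{equation}
\label{eq:rep}
1-\theta\rho(x)=\sum_D w_D(x),\qquad
w_D\ge0\mbox{ a function of }x|_D,
\end{equation}
holding for all feasible $x$ that agree with the frozen colors.
\end{lem}

\begin{proof}
Let $c$ be the frozen color of~$v$, and let $\pi'$ be~$\pi$ conditioned on
the other frozen colors.  Every configuration~$y$ outside~$B$ with
$\pi'(y)>0$ is compatible with $X(v)=c$.  This is clear for independent sets,
and for colorings we can color $B$ greedily, starting at~$v$.  Before the
step, $y$ has probability proportional to $\pi'(y)/\rho(y)$.  Given
acceptance it therefore has probability $\pi'(y)$, and redrawing~$B$
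yields~$\pi'$.

Given a rejection with set~$D$ and revealed colors~$\sigma$, the probability
of~$x$ is proportional to $\pi(x)w_D(x)$, on the configurations that agree
with $\sigma$ and the frozen colors.  This is the required distribution
exactly when $w_D$ is constant on those configurations.
\end{proof}

A search that freezes every vertex it inspects has this property, so the
algorithm of Section~\ref{SEC:WIS} is a revealing recycler.  Sums
like~(\ref{eq:rep}) are known in query complexity as nonnegative
juntas~\cite{GLMWZ}.

We would like to conclude that a recycler is slow whenever rejections freeze
more vertices than acceptances free.  The difficulty is that the algorithm
chooses where to work, and steps near many frozen vertices can be cheap.  We
use graphs in which a small set can make only a few of its own vertices
cheap.  Locally sparse regular graphs were used in a similar spirit by Gao,
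He, and Jiang~\cite{GHJ} in lower bounds for the Moser--Tardos algorithm.

Fix an integer~$L\ge2$, and consider a $\Delta$-regular graph of girth greater
than $2L+1$.  The ball of radius~$L$ about~$v$ induces a tree, and
deleting~$v$ splits it into $\Delta$ \emph{branches}.  Given $W\subseteq V$,
call a branch \emph{clean} if it misses~$W$.  Call $v$ \emph{good for~$W$} if
at least $\Delta-\sqrt\Delta$ of its branches are clean.  A vertex that is
good for~$W$ is good for every subset of~$W$.  Put
\[
\beta=4(2L+1)/\sqrt\Delta .
\]

\begin{lem}
\label{LEM:graph}
For each $\Delta\ge3$ and $L\ge2$ there is an $\epsilon>0$ such that, for all
large even~$n$, some $\Delta$-regular graph on $n$ vertices has girth greater
than $2L+1$ and the following property.  In every set~$W$ with
$|W|\le\epsilon n$, at least $(1-\beta)|W|$ vertices are good for~$W$.
\end{lem}

\begin{proof}
Let $\eta=1/(2L+2)$.  In the configuration model, a given set of $i\le n/2$
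vertices spans at least $j$ edges with probability at most
$2^{\Delta i}(2i/n)^j$.  So the expected number of $i$-sets spanning at least
$(1+\eta)i$ edges is at most $[e\,2^{\Delta+2}(i/n)^\eta]^i$.  If $\epsilon$
is small, the sum of these bounds over $1\le i\le(2L+1)\epsilon n$ tends
to~$0$.  The probability of having no cycle of length at most $2L+1$ has a
positive limit~\cite{Bol}.  Hence there is a graph of the required girth in
which every set of $i\le(2L+1)\epsilon n$ vertices spans at most $(1+\eta)i$
edges.

Given a nonempty~$W$ with $|W|\le\epsilon n$, start with $W'=W$.  While some
path of length between $2$ and~$L$ has its ends in~$W'$ and its interior
outside~$W'$, add that interior to~$W'$.  Each addition brings in fewer than
$L$ vertices, and more edges than vertices.  After $2|W|$ additions we would
have $|W'|\le(2L+1)|W|$, and the edges of~$W'$ would outnumber its vertices
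by at least $|W|>\eta|W'|$.  This is impossible, so the process stops
earlier.  The final~$W'$ spans at most $2(2L+1)|W|$ edges.

Suppose that $v\in W$ and that the branch through its neighbor~$u$ meets~$W$.
Then $u\in W'$, since otherwise another path could be added.  So a vertex
of~$W$ that is not good has more than $\sqrt\Delta$ neighbors in~$W'$.  There
are at most $4(2L+1)|W|/\sqrt\Delta$ such vertices.
\end{proof}

\begin{thm}
\label{THM:crit}
Run a revealing recycler on a graph from Lemma~\ref{LEM:graph}, and let $M>0$
satisfy $M(1-\beta)>1$.  Suppose that, given any history and any
$W\supseteq U_t$ for which the chosen vertex~$v$ is good,
\begin{equation}
\label{eq:crit}
EY\ge M\,P(\mbox{\rm accept}),
\end{equation}
where $Y$ is the number of vertices in clean branches of~$v$ that the step
freezes.  Then for large~$n$ we have $P(T\le t)\le te^{-\gamma n}$ for
all~$t\ge0$, where $\gamma>0$ depends only on $\Delta$, $L$, and~$M$.
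\end{thm}

\begin{proof}
Let $N=\lfloor\epsilon n\rfloor$.  When $T<\infty$, put
$F_s=U_s\cup\cdots\cup U_T$.  Then $|F_0|=n$ and $|F_T|=0$, and
$F_s\setminus F_{s+1}\subseteq U_s\setminus U_{s+1}$ has at most one element.
So $|F_s|=N$ for some $s<T$.  It is therefore enough to show, for each
fixed~$s$, that the event $\mathcal E_s=\{s<T<\infty,\ |F_s|=N\}$ has
probability at most $e^{-\gamma n}$.

For $t\ge s$ let $W_t=U_s\cup\cdots\cup U_t$, which is determined by the
history.  If step $t+1$ is taken at a vertex that is good for~$W_t$, let
$I_t$ be the indicator of acceptance and let $Y_t$ be the value of~$Y$ for
$W=W_t$.  Otherwise put $I_t=Y_t=0$.  Note that $I_tY_t=0$ and
$Y_t\le R:=\Delta^{L+1}$.

Choose $M'$ with $1/(1-\beta)<M'<M$.  For $h>0$, concavity gives
$1-e^{-hY_t}\ge Y_t(1-e^{-hR})/R$.  So by~(\ref{eq:crit}), conditionally on
the history,
\[
Ee^{h(M'I_t-Y_t)}\le
1+P(I_t=1)\Bigl[e^{hM'}-1-M\,\frac{1-e^{-hR}}{R}\Bigr].
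\]
Fix $h$ small enough that the bracket is negative.  The exponentials of the
partial sums of $h(M'I_t-Y_t)$ then form a nonnegative supermartingale
starting at~$1$.

On $\mathcal E_s$ we have $\sum_tY_t\le N$, since $Y_t\le|W_{t+1}|-|W_t|$.
Also, every vertex of~$F_s$ is freed at some step after time~$s$.  At least
$(1-\beta)N$ of these vertices are good for~$F_s$, and hence for every~$W_t$.
So $\sum_tI_t\ge(1-\beta)N$.  The maximal inequality now gives
$P(\mathcal E_s)\le\exp\{-h[M'(1-\beta)-1]N\}$.
\end{proof}

\section{Applications}
\label{SEC:Appl}

For each lower bound we must verify~(\ref{eq:crit}) for an arbitrary
representation~(\ref{eq:rep}).  In doing so we fix the history, the set~$W$,
and a good vertex~$v$.  All vertices in clean branches are free.  The
\emph{depth} of a vertex is its distance from~$v$, and $f=1-\theta\rho$ is
the rejection probability.

\paragraph{Independent sets}
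Rejections must reveal occupied neighbors of~$v$ at a certain rate, and each
of these costs $\Delta$ vertices.  Having done so, they must also reveal
unoccupied neighbors, or else rejection would be too strongly correlated with
the number of occupied neighbors.  The second point is a covariance argument
of a kind familiar for decision trees (see, e.g.,~\cite{OS}).

\begin{proof}[Proof of Theorem~\ref{THM:low}]
If $b>2$ we work with graphs of degree $\lfloor2\Delta/b\rfloor$, so we may
assume $b\le2$.  Let $a$ solve $a=be^{-a}$.  Since $b>2\ln2$, we have
$a>\ln2$.  Fix a small $\delta>0$.

Call the neighbors of~$v$ in clean branches \emph{roots}.  Condition on all
colors except those at depth less than~$L$ in clean branches.  The clean
branches are then independent.  Let $R_u$ be the odds that $u$ is occupied
when the edge to its parent is cut.  At depth $L-1$ we have
$R_u\in[0,\lambda]$.  At smaller depths the standard tree recursion gives
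$R_u=\lambda\prod_{u'}(1+R_{u'})^{-1}$, the product being over the $\Delta-1$
children of~$u$.

Hence if $\Delta R_{u'}$ lies in a given interval for each child, then
$\Delta R_u$ lies in the image of that interval under
$z\mapsto\lambda\Delta(1+z/\Delta)^{1-\Delta}$.  These maps converge to
$z\mapsto be^{-z}$, uniformly on bounded sets.  The second iterate of the
limit has derivative at most $b/e<1$.  So we may fix $L\ge3$ such that, for
large~$\Delta$ and every conditioning, each root is occupied with probability
between $(a-\delta)/\Delta$ and $\mu:=(a+\delta)/\Delta$.

With probability at least $1-\lambda\sqrt\Delta=1-o(1)$, the conditioning
leaves every neighbor of~$v$ other than the roots unoccupied.  Fix such a
conditioning.  Let $m$ be the number of occupied roots, $q=P(m=0)$, and
$\theta'=\theta(1+\lambda)$.  Then (\ref{eq:rep}) reads
\[
f=1-\theta'+\theta'p\,\one[m\ge1]=\sum_A w_A\one_A,
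\]
where $w_A\ge0$ and there is one term for each pair $(D,\sigma)$ such that
the event $A=\{X|_D=\sigma\}$ has positive probability.  Let $j_A$ be the
number of roots occupied in~$\sigma$, and let $n_A$ be the number of clean
branches that meet~$D$.  Since $D$ contains the children of its occupied
roots,
\begin{equation}
\label{eq:Y}
EY\ge\sum_Aw_AP(A)\,[\,n_A+(\Delta-1)j_A\,].
\end{equation}

Let $X^-$ be $X$ with all roots made unoccupied.  If $j_A=0$, then $X\in A$
implies $X^-\in A$.  So the terms with $j_A=0$ contribute at most
$Ef(X^-)=1-\theta'$ to~$Ef(X)$, and
\begin{equation}
\label{eq:j}
\sum_Aw_AP(A)\,j_A\ge\theta'p\,(1-q).
\end{equation}

Conditioning on~$A$ does not affect the branches that miss~$D$.  Therefore
$E[m\mid A]-Em\ge j_A-\mu n_A$.  Multiply by $w_AP(A)$ and sum over~$A$.  The
left side becomes $E[f\cdot(m-Em)]=\theta'pq\,Em$, which is at most
$\theta'pq\Delta\mu$.  With~(\ref{eq:j}) this gives
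\begin{equation}
\label{eq:n}
\sum_Aw_AP(A)\,n_A\ge\theta'p\Bigl[\frac{1-q}{\mu}-q\Delta\Bigr].
\end{equation}
Combining (\ref{eq:Y}), (\ref{eq:j}), and~(\ref{eq:n}),
\[
EY/\theta'\ge p\,\bigl[(1-q)(\Delta-1+1/\mu)-q\Delta\bigr].
\]
As $\Delta\to\infty$ and then $\delta\to0$, we have $q\to e^{-a}$, uniformly
in the conditioning.  The right side then tends to
\[
b\,\bigl[(1-e^{-a})(1+1/a)-e^{-a}\bigr]=1+(1+a)(e^a-2)>1 .
\]
The acceptance probability is at most~$\theta'$, and $Y\ge0$ under the
remaining conditionings.  So for small~$\delta$ and all large~$\Delta$,
(\ref{eq:crit}) holds with a fixed $M>1$.  As $L$ is fixed, $\beta\to0$, and
Theorem~\ref{THM:crit} applies.
\end{proof}

\paragraph{Proper colorings: the lower bound}
From now on $\pi$ is uniform on proper $k$-colorings, $r\ge1$,
$s=2\lceil r/2\rceil$, and $\tau=\Delta/k$.  We write $c$ for the frozen
color of~$v$.  We often use the fact that, whatever the other colors, a free
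vertex takes any given color with probability at most $1/(k-\Delta)$.

\begin{thm}
\label{THM:collow}
There is an absolute constant~$C$ such that, whenever
\[
100\Delta\le k\le\Delta^{1+1/s}/C,
\]
there is a $\gamma>0$ for which the following holds.  For all large even~$n$
there is a $\Delta$-regular $n$-vertex graph on which every revealing
recycler of radius~$r$ for $k$-colorings satisfies
$P(T\le t)\le te^{-\gamma n}$ for all~$t\ge0$.
\end{thm}

\begin{proof}
Take $L=r+2$.  The hypothesis implies $\Delta\ge(100C)^s$.  So by taking $C$
large we may assume that $\Delta$ is large, that $r/k$ is small, and that
$\beta\le1/2$.

Given the colors outside~$B$, with probability at least
$1-\Delta/(k-\Delta)$ under~$\pi$ no neighbor of~$v$ has color~$c$.  Hence
$\rho\le2k$, and $P(\mbox{accept})\le2\theta k$.

Fix a vertex~$u$ of depth~$r$ in a clean branch, and let $Z$ be its set of
$\Delta-1$ children.  These are free and lie outside~$B$.  Condition on all
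colors outside~$Z$.  We claim that
\begin{equation}
\label{eq:rho}
\rho(x)=\rho_0\Bigl(1+(-1)^r\delta\,\bigl(\one[c\in x(Z)]+\zeta(x)\bigr)\Bigr),
\qquad|\zeta(x)|\le1/8,
\end{equation}
where $\rho_0\ge k-\Delta$ and $\delta\ge(2k)^{-r}$ do not depend on $x|_Z$.

To prove this, let $\nu$ be uniform on the proper colorings of~$B$ that are
compatible with the colors outside $B\cup Z$.  (Under~$\nu$ the color of~$v$
is not fixed.)  For $z\in B$ in the branch of~$u$, let $P_z$ be the
distribution of its color when the edge to its parent is cut.  If $z$ has
depth $r-h$, then
\[
|kP_z(i)-1|\le40^{-h}\qquad\mbox{for all colors }i.
\]
This is clear for $h=0$.  For $h\ge1$, $P_z(i)$ is proportional to the
product of $(1-P_{z'}(i))/(1-1/k)$ over the children~$z'$.  By induction this
product is within $1.01\tau\,40^{1-h}$ of~$1$, and normalizing gives the
bound, as $\tau\le1/100$.

Let $v=v_0,v_1,\ldots,v_r=u$ be the path to~$u$, and write $P_j=P_{v_j}$.
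Since $P_r$ is uniform, the numbers $\eta_j=\max_i|kP_j(i)-1|$ satisfy
$\sum_{j=1}^r\eta_j\le1/39$.  Put
\[
d_j(i)=\nu(X(v_j)=i\mid X(v)=c)-\nu(X(v_j)=i),\qquad
\kappa_j=k\max_{i\ne c}\frac{|d_j(i)|}{|d_j(c)|}.
\]
Then $d_0(c)\ge0.99$ and $\kappa_0\le1.02$.  The colors along the path form a
Markov chain, which moves from $i'$ at $v_{j-1}$ to $i\ne i'$ at~$v_j$ with
probability $P_j(i)/(1-P_j(i'))$.  So
\[
d_j(i)=P_j(i)\Bigl[\sigma_j-\frac{d_{j-1}(i)}{1-P_j(i)}\Bigr],
\qquad\sigma_j:=\sum_{i'}\frac{d_{j-1}(i')}{1-P_j(i')}.
\]
Suppose that $\kappa_{j-1}\le2$.  The entries of $d_{j-1}$ sum to zero, and
their absolute values sum to at most $3|d_{j-1}(c)|$.  Hence
$|\sigma_j|\le(3+O(1/k))\,\eta_j|d_{j-1}(c)|/k$, and so
\begin{align*}
d_j(c)&=-(1+O(1/k))\,P_j(c)\,d_{j-1}(c),\\
\kappa_j&\le(1+O(1/k))\,\frac{1+\eta_j}{1-\eta_j}\,(\kappa_{j-1}+3\eta_j)
 \le\kappa_{j-1}+8\eta_j+O(1/k).
\end{align*}
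By induction $\kappa_j\le1.02+8/39+O(r/k)\le2$ for all~$j$, and
$d_r(c)=(-1)^r\delta$ with $\delta\ge(2k)^{-r}$.

Restoring $Z$ amounts to conditioning $\nu$ on $X(u)\notin Q$, where
$Q=x(Z)$.  With $\rho_0=1/\nu(X(v)=c)$, Bayes' rule gives
\[
\rho(x)=\rho_0\Bigl(1+\frac{\sum_{i\in Q}d_r(i)}
  {1-\nu(X(u)\in Q\mid X(v)=c)}\Bigr).
\]
The colors other than~$c$ contribute at most $2\tau\delta$ in absolute value
to the numerator, and the denominator lies between $98/99$ and~$1$.  This
proves~(\ref{eq:rho}).

Under our conditioning the colors on~$Z$ are uniform on a product set, and
$c\notin X(Z)$ with probability at least $0.98$.  Let $Z'$ be the set of
vertices of~$Z$ having no neighbor of color~$c$.  Let
$F(x)=\sum_D|D\cap Z|\,w_D(x)$ be the expected number of vertices of~$Z$ that
are frozen when $X=x$.  If $c\notin x(Z)$ and $z\in Z'$, let $x^z$ be the
proper coloring obtained by recoloring $z$ with~$c$.

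Suppose first that $r$ is even.  By (\ref{eq:rho}) and~(\ref{eq:rep}),
\[
\tfrac34\,\theta\rho_0\delta\le f(x)-f(x^z)\le\sum_{D\ni z}w_D(x).
\]
Summing over $z\in Z'$ and averaging over~$x$ gives
$EF\ge\theta\rho_0\delta\,|Z'|/2$.

If $r$ is odd, this difference has the wrong sign, so we take a second
difference.  For distinct $z,z'\in Z'$, let $x^{zz'}$ have both vertices
recolored with~$c$.  The terms of~(\ref{eq:rep}) that omit $z$ or~$z'$
cancel, and
\[
\tfrac12\,\theta\rho_0\delta\le f(x^z)+f(x^{z'})-f(x)-f(x^{zz'})
\le\sum_{D\ni z,z'}\bigl[w_D(x^z)+w_D(x^{z'})\bigr].
\]
Summing over ordered pairs gives
$\sum_{z\in Z'}F(x^z)\ge\theta\rho_0\delta\,|Z'|(|Z'|-1)/4$.  A given
coloring equals $x^z$ for at most $k$ pairs $(x,z)$, because it
determines~$z$.  Averaging over~$x$ therefore gives
$k\,EF\ge0.98\,\theta\rho_0\delta\,|Z'|(|Z'|-1)/4$.

Now remove the conditioning.  All neighbors of~$Z$ are free, so
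$E|Z'|\ge\frac{98}{99}(\Delta-1)\ge0.9\Delta+1$.  By convexity
$E[|Z'|(|Z'|-1)]\ge0.8\Delta^2$.  For either parity, then,
\[
EF\ge\tfrac16\,\theta k\,(2k)^{-r}\Delta\,\tau^{s-r}.
\]
There are at least $(\Delta/2)^r$ choices of~$u$, and their sets~$Z$ are
disjoint.  Hence
\[
EY\ge\tfrac16\,\theta k\,\Delta\,(\tau/4)^s\ge\tfrac16\,\theta k\,(C/4)^s .
\]
For large~$C$ this gives~(\ref{eq:crit}) with $M=3$, and
Theorem~\ref{THM:crit} applies.
\end{proof}

When $k<100\Delta$, the theorem may be applied to graphs of degree
$\lfloor k/100\rfloor$.  It follows that a revealing recycler that takes
polynomially many steps on all graphs of maximum degree at most~$\Delta$,
with $k=O(\Delta)$ colors, must have radius $\Omega(\log\Delta)$.  By
contrast, Markov chains with local moves mix rapidly once
$k>11\Delta/6$~\cite{Vig}.

\paragraph{Proper colorings: a matching algorithm}
To match Theorem~\ref{THM:collow}, we expand $\rho$ into terms that each
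involve few boundary vertices.  On rejection we freeze only the vertices of
one term.

\begin{thm}
\label{THM:colup}
There is an absolute constant~$C$ such that, if $k\ge C\Delta^{1+1/s}$, then
some revealing recycler of radius~$r$ for $k$-colorings satisfies $ET\le2n$
on every graph of maximum degree at most~$\Delta$.  The work in each step is
bounded in terms of $\Delta$, $k$, and~$r$.
\end{thm}

\begin{proof}
Start from a greedy coloring, and consider a step at any frozen~$v$.  Let $S$
be the set of vertices of~$B$ at depth~$r$.  For $u\in S$, let $y_u$ be the
set of colors on the free neighbors of~$u$ outside~$B$, and let
$\xi_{u,i}=\one[i\in y_u]$.  For $u\in B\setminus S$ put $y_u=\emptyset$ and
$\xi_{u,i}=0$.  Given the history, $\rho$ is a function of $(y_u)_{u\in S}$.
For any such function~$g$, define
\[
\|g\|=\min\sum_{J\subseteq S}2^{|J|}\max|g_J|,
\]
the minimum being over representations $g=\sum_Jg_J$ in which $g_J$ depends
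only on $(y_u)_{u\in J}$.  This is a submultiplicative norm with $\|1\|=1$.
In this proof $O(t)$ denotes a number or function whose norm is at most an
absolute constant times~$t$.

We use the recursion of Gamarnik and Katz~\cite{GK}.  An \emph{instance} is
an induced subgraph~$H$ of $G[B]$ with fixed lists~$\Lambda_z$.  It is colored
properly and uniformly at random, each~$z$ taking a color in
$\Lambda_z\setminus y_z$.  In the initial instance $H=G[B]$, and $\Lambda_z$
omits just the colors of the frozen neighbors of~$z$ outside~$B$.  Other
instances arise by repeatedly deleting a vertex and striking at most one
color from the list of each of its neighbors.  So
$k-|\Lambda_z|+|y_z|+\deg_H(z)\le\Delta$ always holds.  If $z$ has neighbors
$z_1,\ldots,z_d$ in~$H$, then by the chain rule it takes color~$i$ with
probability
\[
P(i)=\frac{N_i}{\sum_{i'}N_{i'}},\qquad
N_i=\one[i\in\Lambda_z]\,(1-\xi_{z,i})\prod_{j=1}^d(1-P_j(i)).
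\]
Here $P_j(i)$ is the probability that $z_j$ takes color~$i$ once $z$ is
deleted and $i$ is struck from the lists of $z_1,\ldots,z_{j-1}$.

Define the \emph{height} of~$z$ to be $r$ minus its depth.  Let $\psi(z,u)$
count the paths in $G[B]$ from $z$ to $u\in S$ on which the height falls at
every step.  If $z$ has height~$h$, then $\sum_u\psi(z,u)\le\Delta^h$.  Put
$\varepsilon=K\tau$, where $K\ge2$ is an absolute constant to be chosen.  We
take $C$ large in terms of~$K$, so that $\varepsilon$ is small.  The implied
constants below do not depend on~$K$.  We claim that in every instance, for
every color~$i$ and every $z$ of height~$h$,
\begin{equation}
\label{eq:claim}
kP(i)=t-(-1)^h\sum_{u\in S}b_u\xi_{u,i}+g,
\end{equation}
where $t$ and $b_u$ are constants with $0\le t\le2$ and
$0\le b_u\le2(2/k)^h\psi(z,u)$, and $\|g\|\le\varepsilon^{h+1}$.

We use induction on the number of vertices of~$H$.  Let $z_j$ have
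height~$h_j\ge h-1$, and let $t_j$ be the constant term
in~(\ref{eq:claim}) for $P_j(i)$.  Then $1-P_j(i)=(1-t_j/k)(1-f_j)$, where
\[
f_j=\frac{kP_j(i)-t_j}{k-t_j}=O(\varepsilon^{h_j}/k).
\]
Expand $\prod_j(1-f_j)$.  The single terms $f_j$ with $h_j\ge h$ total
$O(\tau\varepsilon^h)$.  So do the contributions of the remainders~$g$ to the
single terms with $h_j=h-1$.  Products of two or more of the $f_j$ total
$O(\tau^2\varepsilon^{2h-2})$ if $h\ge1$ and $O(\tau^2)$ if $h=0$, which is
again $O(\tau\varepsilon^h)$.  Therefore
\[
N_i=m_i\bigl(1-(-1)^hA_i+O(\tau\varepsilon^h)\bigr),\qquad
m_i=\one[i\in\Lambda_z]\prod_j(1-t_j/k),
\]
where $A_i=\sum_ub_{u,i}\xi_{u,i}$ and $0\le b_{u,i}\le1.1(2/k)^h\psi(z,u)$.
When $h=0$ we have $A_i=\xi_{z,i}$.  When $h\ge1$, $A_i$ collects the linear
terms of the neighbors of height $h-1$.

Each $m_i$ is at most~$1$, and their average $\bar m$ over all colors is at
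least $1-3\tau$.  For each~$u$, at most $\Delta$ of the $\xi_{u,i}$ are
nonzero.  So $k^{-1}\sum_im_iA_i=O(\tau\varepsilon^h)$, and
$k^{-1}\sum_iN_i=\bar m(1+O(\tau\varepsilon^h))$.  Inverting by a geometric
series gives
\begin{equation}
\label{eq:P}
kP(i)=\frac{m_i}{\bar m}\bigl(1-(-1)^hA_i+O(\tau\varepsilon^h)\bigr).
\end{equation}
This yields~(\ref{eq:claim}) once $K$ is at least twice the implied constant.

Apply~(\ref{eq:P}) in the initial instance with $z=v$ and $i=c$.  Here $h=r$,
$m_c>0$, and $A_c=O(\varepsilon^r)$.  Inverting once more,
\[
\rho=\rho_0\Bigl(1+(-1)^r\sum_{u\in S}b_u\xi_{u,c}+\sum_{J\subseteq S}g_J\Bigr),
\]
where $\rho_0>0$ is a constant, $b_u\ge0$, $\sum_ub_u=O(\varepsilon^r)$, and
$\sum_J2^{|J|}\max|g_J|=O(\varepsilon^{r+1})$.

Consider the following nonnegative functions.  For each~$J$, take
$\max|g_J|-g_J$.  For each~$u$, take $b_u\xi_{u,c}$ if $r$ is odd and
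$b_u(1-\xi_{u,c})$ if $r$ is even.  Their sum is $\Gamma-\rho/\rho_0$ for a
constant $\Gamma\ge1$.  Set $\theta=1/(\rho_0\Gamma)$.  After division
by~$\Gamma$, these functions form a representation~(\ref{eq:rep}), in which
$D$ is the set of free neighbors of~$J$, or of~$u$, outside~$B$.  By
Lemma~\ref{LEM:correct} this defines a valid step.  All its probabilities can
be computed from the ball of radius $r+1$ about~$v$.

The rejection probability is $O(\varepsilon^r)$.  The terms indexed by~$J$
freeze at most $\Delta|J|$ vertices each, and so
$O(\Delta\varepsilon^{r+1})$ vertices in expectation.  The terms indexed
by~$u$ freeze $O(\Delta\varepsilon^r)$ vertices in expectation.  When $r$ is
odd this improves to $O(\Delta\varepsilon^{r+1})$, since
$E\xi_{u,c}\le\Delta/(k-\Delta)$.  In either case the expected number frozen
is $O(\Delta\varepsilon^s)$, and $\Delta\varepsilon^s\le(K/C)^s$.  So for
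large~$C$, each step decreases $|U|$ by at least $1/2$ in expectation.  Hence
$ET\le2n$.
\end{proof}

\section{Conclusion}
\label{SEC:Conc}

Among single-site revealing recyclers, the independent set algorithm of Fill
and Huber was already close to the best possible for large~$\Delta$.
Searching the neighbors in uniformly random order attains the constant
$2\ln2$, and beyond that constant every such recycler takes exponential time
on suitable graphs.  For colorings there is more room for improvement.  Order
$\Delta^{3/2}$ colors suffice at radius~$1$, and the exponent falls each time
the radius grows by two.  A radius of order $\log\Delta$ is both necessary
and sufficient for a revealing recycler to manage with a large constant
multiple of $\Delta$ colors.

Our lower bounds do not cover every algorithm that keeps an invariant of RR
type.  They do not apply to rejection steps that discard colors without
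conditioning on them, or to block updates whose acceptance probability
depends on the colors inside the block.  Nor do they apply to recyclers that
record partial information about a vertex, such as the one proposed by
Huber~\cite{Hub}, which can record that a single color is forbidden.  Any
recycler that passes our thresholds must use a larger radius or leave the
revealing class in some such way.

For independent sets we have treated only radius~$0$.  It would be
interesting to find the threshold constant for each larger radius, and to
learn whether any fixed radius reaches the uniqueness constant~$e$.

\begin{thebibliography}{99}

\bibitem{Bol} B.~Bollob\'as.  A probabilistic proof of an asymptotic formula
for the number of labelled regular graphs.  \emph{European J.\ Combin.},
1:311--316, 1980.

\bibitem{DG} M.~Dyer and C.~Greenhill.  On Markov chains for independent
sets.  \emph{J.\ Algorithms}, 35:17--49, 2000.

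\bibitem{FGY} W.~Feng, H.~Guo, and Y.~Yin.  Perfect sampling from spatial
mixing.  \emph{Random Structures Algorithms}, 2022.  arXiv:1907.06033.

\bibitem{FH} J.~A. Fill and M.~Huber.  The randomness recycler: a new
technique for perfect sampling.  In \emph{Proc.\ 41st FOCS}, pages 503--511,
2000.

\bibitem{GK} D.~Gamarnik and D.~Katz.  Correlation decay and deterministic
FPTAS for counting colorings of a graph.  \emph{J.\ Discrete Algorithms},
12:29--47, 2012.

\bibitem{GHJ} M.~Gao, K.~He, and T.~Jiang.  Tight variable-occurrence bounds
and exponential separations for Moser--Tardos and WalkSAT on 3-CNF.
arXiv:2611.09335, 2026.

\bibitem{GLMWZ} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman.
Rectangles are nonnegative juntas.  \emph{SIAM J.\ Comput.}, 45:1835--1869,
2016.

\bibitem{Hub} M.~Huber.  Fewer colors for perfect simulation of proper
colorings.  arXiv:2004.08716, 2020.

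\bibitem{LWYZ} H.~Liu, C.~Wang, Y.~Yin, and C.~Zhou.  Exact local sampling
from coupling independence.  arXiv:2612.31093, 2026.

\bibitem{LV} M.~Luby and E.~Vigoda.  Fast convergence of the Glauber dynamics
for sampling independent sets.  \emph{Random Structures Algorithms},
15:229--241, 1999.

\bibitem{MWW} E.~Mossel, D.~Weitz, and N.~Wormald.  On the hardness of
sampling independent sets beyond the tree threshold.  \emph{Probab.\ Theory
Related Fields}, 143:401--439, 2009.

\bibitem{OS} R.~O'Donnell and R.~Servedio.  Learning monotone decision trees
in polynomial time.  \emph{SIAM J.\ Comput.}, 37:827--844, 2007.

\bibitem{Vig} E.~Vigoda.  Improved bounds for sampling colorings.
\emph{J.\ Math.\ Phys.}, 41:1555--1569, 2000.

\end{thebibliography}

\end{document}
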